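\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\orth}{\mathsf{O}}
\newcommand{\xx}{\bm{X}}
\newcommand{\yy}{\bm{Y}}
\newcommand{\xxi}{\bm{\xi}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\chars}{(\chi_\psi|\chi_\phi)}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Symmetry and Generalisation in Least Squares:\\ A Proof by Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

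\begin{document}
\maketitle

\begin{abstract}
This note concerns the exact formula of Elesedy and Zaidi for the expected test risk
saved by making the minimum-norm least squares predictor equivariant.
We give a short, elementary proof that covers every compact group and every sample size,
including the interpolation threshold.
The non-equivariant parts of the signal along the singular directions of the design
are exchangeable and sum to zero.
This reduces the calculation to matrices of rank one, for which the group average is explicit.
The same argument gives the exact saving for ridge regression.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that a linear regression problem has a symmetry and that we fit it by least squares,
ignoring the symmetry. Averaging the fitted predictor over the group makes it equivariant
and lowers its risk. For Gaussian inputs the expected reduction is known exactly.
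This is the main theorem on linear models in Elesedy's thesis \cite[Theorem 4.7]{thesis},
first published by Elesedy and Zaidi \cite[Theorem 13]{ez}.

The formula is a sum of two terms. Each is the product of a factor that involves the sample
size but not the group and a factor that involves the group but not the sample size.
In the original proof these factors come out of calculations with four-index tensors.
Our aim is to obtain the factorisation first, after which little is left to calculate.

\subsection{Overview}
The formula is Theorem~\ref{thm:main}. Here is the idea of the proof.
With $n<d$ noiseless examples in $\R^d$, the least squares estimate of a matrix $\Theta$ is
distributed as $\sum_{i\le n}u_iu_i^\top\Theta$, where $u_1,\dots,u_d$ is a uniformly random
orthonormal basis. Let $Z_i$ be the non-equivariant part of $u_iu_i^\top\Theta$.
When $\Theta$ is equivariant,
\[
    Z_1+\dots+Z_d=0 .
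\]
The non-equivariant part of the estimate is therefore the sum of $n$ draws without replacement
from a centred population of size $d$. Its mean square is $n(d-n)/(d-1)$ times that of one draw.
Noise adds uncorrelated terms that also come from matrices of rank one, so a single identity,
\eqref{eq:rank-one}, serves for both signal and noise.

Section~\ref{sec:related} discusses earlier work. The proof consists of
Section~\ref{sec:proof} and two standard Gaussian moments, which are derived in
Appendix~\ref{sec:useful}. Section~\ref{sec:extensions} compares it with the original
and treats ridge regression and non-linear predictors.

\subsection{Preliminaries}\label{sec:setup}

\paragraph{Group and Action}
Let $\G$ be a compact group with Haar probability measure $\lambda$ and with measurable
orthogonal representations $\phi$ on $\R^d$ and $\psi$ on $\R^k$.
Their characters are $\chi_\phi=\tr\phi$ and $\chi_\psi=\tr\psi$, and we set
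$\chars=\int_\G\chi_\psi\chi_\phi\dd\lambda$.
Norms and inner products are Euclidean for vectors and Frobenius for matrices.
A matrix $V\in\R^{d\times k}$ defines the predictor $f_V(x)=V^\top x$.
It is \emph{equivariant} if $f_V(\phi(g)x)=\psi(g)f_V(x)$ for all $g$ and $x$,
that is, if $\phi(g)V=V\psi(g)$ for all $g$. We write
\[
    \overline V=\int_\G\phi(g)V\psi(g)^\top\dd\lambda(g),
    \qquad V^\perp=V-\overline V,
    \qquad A=\{V:\overline V=0\}.
\]

\paragraph{Task and Estimate}
Let $X\sim\mathcal N(0,\sigma_X^2I_d)$ with $\sigma_X>0$ and let $Y=\Theta^\top X+\xi$,
where $f_\Theta$ is equivariant. The noise $\xi$ is independent of $X$ and satisfies
$\E[\xi]=0$ and $\E[\xi\xi^\top]=\sigma_\xi^2I_k$ with $\sigma_\xi<\infty$. It need not be Gaussian.
The \emph{risk} of a predictor $f$ is $R[f]=\E\norm{f(X)-Y}^2$, with $f$ held fixed.

We observe $n\ge1$ independent copies of $(X,Y)$, independent of the test pair.
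Their inputs, outputs and noises are the rows of $\xx$, $\yy$ and $\xxi$.
The minimum-norm least squares estimate is
\[
    W=\xx^+\yy=\xx^+(\xx\Theta+\xxi),
\]
where $\xx^+=(\xx^\top\xx)^+\xx^\top$ is the pseudo-inverse.
Put $m=\min\{n,d\}$. Almost surely $\xx$ has full rank, with singular values $s_1,\dots,s_m>0$.

\paragraph{Additional Notation}
Throughout, $u$ is uniform on the unit sphere of $\R^d$ and independent of $\xi$.
The orthogonal group is $\orth_d$. We take $0\cdot\infty=0$ and define
\[
    c(n,d)=\begin{cases}\frac{n(d-n)}{d-1}&n<d\\ 0&n\ge d,\end{cases}
    \qquad\quad
    r(n,d)=\begin{cases}
        \frac{n}{d(d-n-1)}&n<d-1\\
        \infty&|n-d|\le1\\
        \frac1{n-d-1}&n>d+1.
    \end{cases}
\]

\section{Related Literature}\label{sec:related}

\paragraph{Symmetry and Generalisation}
The theorem is due to Elesedy and Zaidi \cite{ez,thesis}. So is our starting point,
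that the risk saved by averaging is the squared norm of the non-equivariant part.
Theirs is the only earlier proof of the full formula that we know.
Lawrence et al.\ \cite{lawrence} generalise the invariant case to non-invariant inputs and to
data augmentation. Chen, Dobriban and Lee \cite{chen} treat group averaging as a conditional
expectation, a view that we borrow in Section~\ref{sec:nonlinear}.

\paragraph{Gaussian Least Squares}
The total risk of least squares with Gaussian inputs was found by Breiman and Freedman
\cite{breiman} and, in the overparameterised case, by Belkin, Hsu and Xu \cite{belkin}.
That calculation needs only the mean of the projection onto the row space of $\xx$,
whereas the present one depends on its second moments.
The chi-squared argument in Lemma~\ref{lemma:singular} is the one used in \cite{belkin}.
Its geometric step is the negative second moment identity of Tao and Vu \cite[Lemma A.4]{taovu}.

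\paragraph{Random Projections}
In \cite[Appendix A.3.2]{thesis} the second moments of a random projection are obtained from the
general form of an isotropic tensor, in a lemma credited to Will Sawin.
Collins, Matsumoto and Saad \cite{collins} obtain moments of all orders for invariant random matrices.
They randomise the singular vectors, as we do, and then apply Weingarten calculus.
We use instead the classical finite population correction \cite[Chapter 2]{cochran}.
The analogy between random projections and random subsets is familiar, for instance see
\cite[Section 3]{fanizza}. Lemma~\ref{lemma:sphere} is a case of Isserlis' formula \cite{isserlis}.
These tools are all known. Our contribution is to use them to reduce the theorem to rank one.

\section{The Linear Model}

\subsection*{Summary}
We express the reduction in risk as a squared norm, reduce its expectation to two random matrices
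of rank one and evaluate these. The first two steps are
Propositions~\ref{prop:gap} and~\ref{prop:reduction}. The last is the proof of Theorem~\ref{thm:main}.

\subsection{Regression with an Equivariant Target}\label{sec:proof}

\begin{proposition}\label{prop:gap}
The map $V\mapsto\overline V$ is the orthogonal projection onto the equivariant matrices,
and $\dim A=dk-\chars$. For all $V\in\R^{d\times k}$, $x\in\R^d$ and $y\in\R^k$,
\begin{align}
    R[f_V]-R[f_{\overline V}]&=\sigma_X^2\norm{V^\perp}^2,\label{eq:gap}\\
    \norm{(xy^\top)^\perp}^2
    &=\norm x^2\norm y^2-\int_\G(x^\top\phi(g)x)(y^\top\psi(g)y)\dd\lambda(g).\label{eq:rank-one}
\end{align}
\end{proposition}

\begin{proof}
The maps $T_gV=\phi(g)V\psi(g)^\top$ form an orthogonal representation with character
$\chi_\phi\chi_\psi$, whose fixed points are the equivariant matrices.
Their average $\Psi:V\mapsto\overline V$ satisfies $T_g\Psi=\Psi$ by invariance of $\lambda$, so
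$\Psi^*\Psi=\int_\G T_{g^{-1}}\Psi\dd\lambda(g)=\Psi$.
Hence $\Psi$ is the orthogonal projection onto the fixed points, and its rank is $\tr\Psi=\chars$.
Since $R[f_V]=\sigma_X^2\norm{V-\Theta}^2+k\sigma_\xi^2$ and $\overline\Theta=\Theta$,
equation \eqref{eq:gap} is Pythagoras' theorem.
Equation \eqref{eq:rank-one} is $\norm{V^\perp}^2=\norm V^2-\inner V{\overline V}$ at $V=xy^\top$.
\end{proof}

The next step uses nothing about the group except that $V\mapsto V^\perp$ is linear and $\Theta^\perp=0$.

\begin{proposition}[Reduction to rank one]\label{prop:reduction}
\[
    \E\norm{W^\perp}^2
    =c(n,d)\E\norm{(uu^\top\Theta)^\perp}^2
    +\E\Big[\sum_{i=1}^ms_i^{-2}\Big]\E\norm{(u\xi^\top)^\perp}^2 .
\]
\end{proposition}

\begin{proof}
Let $U$ be uniform on $\orth_d$ and independent of $(\xx,\xxi)$.
Replacing $\xx$ by $\xx U^\top$ leaves the law of $(\xx,\xxi)$, and hence of $W$, unchanged.
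We make this replacement and take expectations over $(U,\xxi)$ first, with $\xx$ fixed.

Take a singular value decomposition $\xx=\sum_{i\le m}s_ia_iv_i^\top$ and extend the $v_i$ to an
orthonormal basis of $\R^d$. The vectors $u_i=Uv_i$ form a uniformly random orthonormal basis,
independent of $\xxi$. As $(\xx U^\top)^+=\sum_{i\le m}s_i^{-1}u_ia_i^\top$, we have
\begin{equation}\label{eq:expansion}
    W^\perp=\sum_{i=1}^mZ_i+\sum_{i=1}^ms_i^{-1}(u_i\eta_i^\top)^\perp,
    \qquad Z_i=(u_iu_i^\top\Theta)^\perp,\quad\eta_i=\xxi^\top a_i .
\end{equation}
The $a_i$ are orthonormal, so the $\eta_i$ are centred, uncorrelated and have the same covariance
as $\xi$. All cross terms that involve an $\eta_i$ therefore have mean zero, and
\[
    \E\big[\norm{W^\perp}^2\mid\xx\big]
    =\E\norm{Z_1+\dots+Z_m}^2+\sum_{i=1}^ms_i^{-2}\E\norm{(u\xi^\top)^\perp}^2 .
\]
Now $Z_1,\dots,Z_d$ are exchangeable and their sum is $\Theta^\perp=0$.
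If $n\ge d$, the first term is thus zero.
If $n<d$, taking the inner product of $Z_1$ with the full sum gives
\begin{equation}\label{eq:exchange}
    \E\norm{Z_1}^2+(d-1)\E\inner{Z_1}{Z_2}=0,
\end{equation}
and so
\[
    \E\norm{Z_1+\dots+Z_n}^2=\Big(n-\frac{n(n-1)}{d-1}\Big)\E\norm{Z_1}^2
    =c(n,d)\E\norm{(uu^\top\Theta)^\perp}^2 .
\]
Finally we integrate over $\xx$, which is valid in $[0,\infty]$ because every term is non-negative.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.7]{thesis}, \cite[Theorem 13]{ez}}]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let
$J_\G=\int_\G\big(\chi_\phi(g)\psi(g)+\psi(g^2)\big)\dd\lambda(g)$. Then, for all $n,d,k\ge1$,
\begin{align*}
    \E\big[R[f_W]-R[f_{\overline W}]\big]
    &=\sigma_X^2\frac{c(n,d)}{d(d+2)}\Big((d+1)\norm\Theta^2-\tr(J_\G\Theta^\top\Theta)\Big)\\
    &\quad+\sigma_\xi^2\,r(n,d)\big(dk-\chars\big).
\end{align*}
Both terms are non-negative and the first is zero for $n\ge d$.
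If $|n-d|\le1$, $\sigma_\xi>0$ and $f_W$ is not almost surely equivariant, the expectation is infinite.
The right hand side is a lower bound for $\E[R[f_W]-R[f']]$ whenever $R[f']\le R[f_{\overline W}]$.
\end{theorem}

\begin{proof}
By \eqref{eq:gap}, we need only evaluate the two terms in Proposition~\ref{prop:reduction}
and multiply by $\sigma_X^2$. For each we use \eqref{eq:rank-one} with $x=u$.

\emph{First Term.}
Take $y=\Theta^\top u$. Since $\E[uu^\top]=I_d/d$, we have $\E\norm y^2=\norm\Theta^2/d$.
The integrand in \eqref{eq:rank-one} is $(u^\top Bu)(u^\top Cu)$ with $B=\phi(g)$ and
$C=\Theta\psi(g)\Theta^\top$. Equivariance gives $B^\top C=\Theta\Theta^\top$ and
$BC=\Theta\psi(g^2)\Theta^\top$, so by Lemma~\ref{lemma:sphere}
\[
    d(d+2)\E\big[(u^\top Bu)(u^\top Cu)\big]
    =\chi_\phi(g)\tr\big(\psi(g)\Theta^\top\Theta\big)+\norm\Theta^2
    +\tr\big(\psi(g^2)\Theta^\top\Theta\big).
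\]
The integrand is bounded, so we may integrate this over $g$ to get
\begin{equation}\label{eq:signal}
    \E\norm{(uu^\top\Theta)^\perp}^2
    =\frac{(d+1)\norm\Theta^2-\tr(J_\G\Theta^\top\Theta)}{d(d+2)} .
\end{equation}

\emph{Second Term.}
Take $y=\xi$. The two factors of the integrand are independent, with means $\chi_\phi(g)/d$ and
$\sigma_\xi^2\chi_\psi(g)$, and their product is dominated by $\norm\xi^2$. Hence
\begin{equation}\label{eq:noise}
    \E\norm{(u\xi^\top)^\perp}^2=\frac{\sigma_\xi^2}{d}\big(dk-\chars\big).
\end{equation}
Lemma~\ref{lemma:singular} gives $\E\sum_is_i^{-2}=d\,r(n,d)/\sigma_X^2$, and the formula follows.

The terms are non-negative because \eqref{eq:signal} and \eqref{eq:noise} are mean squares.
If $f_W$ can fail to be equivariant then $dk-\chars=\dim A>0$, which gives the divergence.
The lower bound holds because $R[f_W]-R[f']\ge R[f_W]-R[f_{\overline W}]$.
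\end{proof}

The hypothesis $\sigma_\xi>0$ for the divergence is implicit in \cite{thesis,ez}.
The following example shows that it is needed, and also provides a check on the formula.

\begin{example}[No noise]
Let $\G=\orth_d$ with $\phi(g)=\psi(g)=g$, and take $\Theta=I_d$, $\sigma_\xi=0$ and $n<d$.
Then $W$ is an orthogonal projection of rank $n$ and $\overline W=(n/d)I_d$, so the reduction in
risk is $\sigma_X^2n(d-n)/d$. This agrees with Theorem~\ref{thm:main}, since here $\tr J_\G=2$.
It is finite at $n=d-1$, although $f_W$ is not equivariant.
\end{example}

\subsection{Regression with an Invariant Target}
Let $k=1$ and let $\psi$ be trivial. Then $J_\G=\chars+1=d+1-\dim A$ and Theorem~\ref{thm:main} reads
\[
    \E\big[R[f_W]-R[f_{\overline W}]\big]
    =\dim A\,\Big(\sigma_X^2\norm\Theta^2\frac{c(n,d)}{d(d+2)}+\sigma_\xi^2\,r(n,d)\Big).
\]
This is \cite[Theorem 4.1]{thesis}.

\section{Connections and Extensions}\label{sec:extensions}

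\subsection*{Summary}
We say which parts of the original proof have been removed and then record two further short
arguments. Theorem~\ref{thm:main} does not depend on this section.

\subsection{Comparison with the Original Proof}
The proof in \cite{thesis} has four main ingredients.
\begin{enumerate}
\item It computes $\E[P\otimes P]$ for a random projection $P$ of rank $n$, by quoting the
classification of isotropic 4-tensors and solving for three coefficients.
Here the dependence on $n$ comes from the one relation \eqref{eq:exchange}.
Only the rank one moment is needed, and this is a moment of independent Gaussians.
\item It writes $V\mapsto V^\perp$ as a 4-tensor and expands three different contractions of that
tensor with itself, each containing a double integral over $\G$.
All three are replaced by \eqref{eq:rank-one}.
\item It quotes the means of the inverse of a Wishart matrix and of the pseudo-inverse of a
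singular Wishart matrix, and uses the joint eigenvalue density for the divergence.
Here only the scalar $\E\sum_is_i^{-2}$ appears, and one integral evaluates it in all three regimes.
\item It deduces \eqref{eq:gap} from a decomposition of the space of square-integrable functions.
Here Pythagoras' theorem in $\R^{d\times k}$ is enough.
\end{enumerate}

\subsection{Ridge Regression}
For ridge regression with an invariant target and inputs on the sphere,
\cite[Section 5.2.4]{thesis} finds the signal term exactly and bounds the noise term from below.
Our argument gives both terms exactly and allows equivariant targets.

\begin{proposition}
Let $d\ge2$, and let $X$ have any $\orth_d$-invariant law with $\E[XX^\top]=\sigma_X^2I_d$
in place of the Gaussian. For $\rho>0$ let $W_\rho=(\xx^\top\xx+\rho I_d)^{-1}\xx^\top\yy$ and
$t_i=s_i^2/(s_i^2+\rho)$, where some $s_i$ may now be zero. Then
\begin{align*}
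    \E\big[R[f_{W_\rho}]-R[f_{\overline{W_\rho}}]\big]
    &=\sigma_X^2\frac{\E\big[d\sum_it_i^2-(\sum_it_i)^2\big]}{d(d-1)(d+2)}
    \Big((d+1)\norm\Theta^2-\tr(J_\G\Theta^\top\Theta)\Big)\\
    &\quad+\sigma_X^2\sigma_\xi^2\frac{\dim A}{d}\E\sum_i\frac{s_i^2}{(s_i^2+\rho)^2}.
\end{align*}
\end{proposition}

\begin{proof}
Equation \eqref{eq:gap} and the replacement of $\xx$ by $\xx U^\top$ remain valid.
In \eqref{eq:expansion}, the coefficient of $Z_i$ becomes $t_i$ and $s_i^{-1}$ becomes
$s_i/(s_i^2+\rho)$. For fixed $\xx$, \eqref{eq:exchange} gives
\[
    \E\Big\lVert\sum_it_iZ_i\Big\rVert^2=\frac{d\sum_it_i^2-(\sum_it_i)^2}{d-1}\E\norm{Z_1}^2 .
\]
The cross terms with the noise vanish as before. Substitute \eqref{eq:signal} and \eqref{eq:noise},
then integrate over $\xx$.
\end{proof}

\subsection{Non-Linear Predictors}\label{sec:nonlinear}
The thesis also shows that averaging strictly improves every non-equivariant predictor
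\cite[Lemma 3.12]{thesis}. For completeness, we derive this from the bias--variance decomposition,
in the manner of \cite{chen}.

In this section $\G$ acts measurably on an arbitrary input space, $X$ has a $\G$-invariant law $\mu$
and $\norm f_\mu^2=\E\norm{f(X)}^2$. Set $\qq f(x)=\int_\G\psi(g)^{-1}f(gx)\dd\lambda(g)$ where the
integral converges absolutely and $\qq f(x)=0$ elsewhere.
By invariance of $\lambda$, the set of convergence is a union of orbits and $\qq f$ is equivariant.
The hypothesis below covers both noise models of \cite[Lemma 3.12]{thesis}, with the additive noise
understood to be centred given $X$.

\begin{proposition}
Suppose that $\E\norm Y^2<\infty$ and $\E[Y\mid X]=f^\star(X)$ with $f^\star$ equivariant.
If $\norm f_\mu<\infty$, then $R[f]-R[\qq f]=\norm{f-\qq f}_\mu^2$.
\end{proposition}

\begin{proof}
Draw $G\sim\lambda$ independently of $X$ and put $Z=\psi(G)^{-1}f(GX)$.
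Since $GX\sim\mu$, the vector $Z$ is square-integrable, and so is $\E[Z\mid X]=\qq f(X)$.
Any equivariant $h$ with $\norm h_\mu<\infty$ satisfies $\norm{f(GX)-h(GX)}=\norm{Z-h(X)}$, whence
\[
    \norm{f-h}_\mu^2=\E\norm{Z-h(X)}^2=\E\norm{Z-\qq f(X)}^2+\norm{\qq f-h}_\mu^2 .
\]
Thus $\norm{f-h}_\mu^2-\norm{\qq f-h}_\mu^2$ does not depend on $h$.
It equals $R[f]-R[\qq f]$ at $h=f^\star$ and $\norm{f-\qq f}_\mu^2$ at $h=\qq f$.
\end{proof}

\appendix
\section{Useful Results}\label{sec:useful}
Both lemmas are standard. Their sources are given in Section~\ref{sec:related}.

\begin{lemma}\label{lemma:sphere}
For all $B,C\in\R^{d\times d}$,
\[
    d(d+2)\E\big[(u^\top Bu)(u^\top Cu)\big]=\tr B\tr C+\tr(B^\top C)+\tr(BC).
\]
\end{lemma}

\begin{proof}
Both sides depend on $B$ only through its symmetric part, so after an orthogonal change of basis
we may take $B$ diagonal. For $z\sim\mathcal N(0,I_d)$, the direction $z/\norm z$ is uniform and
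independent of $\norm z$, and $\E\norm z^4=d(d+2)$. The left hand side is therefore
\[
    \E\big[(z^\top Bz)(z^\top Cz)\big]=\sum_{i,j}B_{ii}C_{jj}\E[z_i^2z_j^2]
    =\tr B\tr C+2\tr(BC).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:singular}
For the Gaussian design of Section~\ref{sec:setup}, $\E\sum_{i=1}^ms_i^{-2}=d\,r(n,d)/\sigma_X^2$.
\end{lemma}

\begin{proof}
The rows of $\xx$ if $n\le d$, or its columns if $n>d$, are $m$ independent Gaussian vectors in
dimension $\max\{n,d\}$. Their Gram matrix $K$ has $\tr K^{-1}=\sum_is_i^{-2}$.
By Cramer's rule $1/(K^{-1})_{jj}$ is a ratio of Gram determinants, namely the squared distance from
the $j$th vector to the span of the others. That span is independent of the $j$th vector and almost
surely has codimension $\nu=|n-d|+1$. The squared distance is thus distributed as $\sigma_X^2S$,
where $S$ is chi-squared with $\nu$ degrees of freedom. Hence
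\[
    \sigma_X^2\E\tr K^{-1}=m\E[S^{-1}]=m\int_0^\infty\E[e^{-tS}]\dd t
    =m\int_0^\infty(1+2t)^{-\nu/2}\dd t .
\]
This is $m/(|n-d|-1)$ if $|n-d|>1$ and is infinite otherwise, so it equals $d\,r(n,d)$.
\end{proof}

\end{document}
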